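# Static Pricing Is √2-Optimal for Controlling Age of Information under Poisson Arrivals, and Beating √2 Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider keeps the information of many zones fresh by paying passing users for samples. Users arrive by stationary Poisson processes. Each has an observable route, which is an arbitrary set of zones, and a private cost drawn from a known bounded distribution. The optimal prices depend on the ages of all zones, and we determine how well they can be approximated. For concave age penalties and every $0<\theta\le 3/2$, any dynamic pricing can be replaced by static, possibly randomized, prices that spend at most $\theta$ times as much on each route and incur at most $2/\theta$ times the penalty in each zone. Static pricing is therefore within $\sqrt2$ of the optimal cost of age plus payments. For linear age and finitely supported costs, such prices can be computed to any accuracy in polynomial time. Conversely, when routes overlap, it is NP-hard to approximate the optimal cost within any constant below $\sqrt2$, even if all users have the same known cost. For the long-run total of the quadratic mean field costs of Wang and Duan, static pricing is within $1.6$ of optimal, and every factor below $2^{2/3}\approx1.587$ is NP-hard. For linear age, static pricing is also within $1.482$ of a provider who sees the future, while no online pricing guarantees less than $\sqrt2$.

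## 1 Introduction

Live maps of traffic, parking and air quality rely on samples from people who happen to pass by. Sampling costs them effort, energy and privacy, so the provider has to pay. It must name a price without knowing the user's cost or when the next user will come.

The usual measure of freshness is the age of information (AoI), the time since the latest sample [1]. In many AoI scheduling problems, a stationary randomized policy is within a factor 2 of optimal. This holds for a shared channel [2], under general interference [3], and when one update informs about several sources [4]. The factor arises because updates at rate $r$ give mean age $1/r$ when they are Poisson, and at least $1/(2r)$ however they are timed.

Wang and Duan [5] brought pricing into this picture. They let prices respond to expected age and coupled many zones through a mean field term. They named two obstacles: the curse of dimensionality, and incomplete information about arrivals and costs. Their prices solve a linearized problem, and the loss against the true optimum is assessed numerically. This leaves three questions. How much can dynamic pricing save? How much of that saving can an efficient method guarantee? How much is lost by not knowing the future?

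The questions become hard once a user can refresh several zones, as a driver does along a route. The problem then no longer separates by zone. The bound $1/(2r)$ cannot certify any factor below 2 either, because a provider with few users has no way to space its updates evenly.

We answer the questions for stationary Poisson arrivals, fixed observable routes and arbitrary bounded cost distributions.

- *Exact tradeoff between static and dynamic pricing:* For a general age penalty, we find the worst-case loss of static prices that spend $\theta$ times as much as a given dynamic pricing (Theorem 3.1). For concave penalties and $\theta\le3/2$, the loss is at most $2/\theta$ in all zones simultaneously (Theorem 3.2).
- *Decentralized pricing with ratio $\sqrt2$:* For concave penalties, a convex program yields static prices within $\sqrt2$ of optimal. For linear age, the price of a route depends only on a sum of local quotes from its zones, and an age-dependent version keeps the long-run guarantee. For the long-run total of the mean field costs in [5], we obtain the ratio $1.6$ (Propositions 4.1–4.3).
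- *Matching hardness:* With linear age and overlapping routes, it is NP-hard to beat $\sqrt2$. It is also NP-hard to improve the tradeoff $(\theta,2/\theta)$ at any $\theta\in[1,3/2]$ (Theorem 5.1). In this sense, the curse of dimensionality costs exactly a factor $\sqrt2$.
- *Value of knowing the future:* For linear age, the best possible guarantee against a clairvoyant provider lies between $\sqrt2$ and $1.482$ (Propositions 6.1 and 6.2).

Section 2 sets up the model, and Section 3 proves the tradeoff. Section 4 derives the pricing schemes, Section 5 proves hardness, and Section 6 treats the clairvoyant provider. Section 7 concludes.

### 1.1 Related Work

After [5], Li and Duan [6] designed online prices for drivers who choose among parallel paths, and Ye et al. [7] studied the recruitment of heterogeneous vehicles. The guarantees closest to ours come from scheduling. Tripathi and Modiano [4] obtain the factor 2 for correlated sources without payments. Saurav and Vaze [8] minimize age plus a known transmission cost at one source. For Poisson arrivals, they find the optimal threshold rule and bound the competitive ratio of random thinning by 2. We know of no earlier ratio below 2, and no tight approximation threshold, for age plus payments with overlapping routes.

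Besbes, Elmachtoub and Sun [9] prove static pricing guarantees for reusable resources, and Elmachtoub and Shi [10] do so for vehicle sharing. We take from [9] the idea of building a static policy out of a dynamic one. Efficient approximation of the optimal online policy is studied for matching in [11]. Stationary prophet inequalities for selling goods are studied in [12], [13].

Several of our tools are known. The payment curve is Myerson's ironed revenue curve [14], adapted to procurement. Threshold optimality at one source and the max-weight drift argument are standard [8], [2]. The coverage gap in Lemma 5.1 is essentially due to Feige [15] and to Feige, Lovász and Tetali [16], and we include a short proof along the lines of [15], [17]. The main new step is to split each route's supply into a cheap part and a remainder that the budget limits. This lets us analyze every zone separately while still accounting for the scarcity of users.

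## 2 System Model and Problem Formulation

There are $N$ zones and finitely many user types. Users of type $j$ follow a route $S_j\subseteq\{1,\dots,N\}$ and arrive by a Poisson process of rate $\lambda_j>0$. Each has a private cost $\pi\in[0,b]$ with known CDF $F_j$. All arrival processes and costs are independent, and every zone lies on some route.

The provider sees an arriving user's type and offers a price $p\le b$. A negative price means no offer. If $\pi\le p$, the user is paid $p$ and the age $A_i$ of every zone $i\in S_j$ drops to zero. Otherwise the user leaves. Ages start at zero and grow at unit rate between samples.

A *dynamic pricing* is any family of predictable price processes $p_j(t)$. These may depend on all earlier arrivals, on the costs of those users, and on the provider's own random numbers. A *static pricing* offers each user an independent draw from a fixed price lottery for that user's type.

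Zone $i$ incurs penalty at rate $f_i(A_i(t))$. Throughout, a penalty is a continuous, nondecreasing function on $[0,\infty)$ that is positive on $(0,\infty)$ and grows at most polynomially. The continuous-time version of the arrival and cost model in [5] has $S_j=\{j\}$ and uniform $F_j$. In long-run averages, a constant delivery delay $A_0$ amounts to using the penalty $f_i(a+A_0)$.

Define
$$
B_j(T)=\frac1T E[\text{payments to type } j \text{ in } [0,T]],\qquad D_i(T)=\frac1T E\int_0^T f_i(A_i(t))\,dt .
$$
The provider's problem is
$$
U^*=\inf_{\text{dynamic pricings}}\ \limsup_{T\to\infty}\Big(\sum_jB_j(T)+\sum_iD_i(T)\Big). \tag{1}
$$
A *performance vector* $(B_j,D_i)$ of a pricing is the limit of $(B_j(T),D_i(T))$ along some sequence $T\to\infty$, where $D_i=\infty$ is allowed. Once a performance vector is fixed, all limits in $T$ are taken along its sequence.

It is convenient to describe prices by their acceptance probabilities. Let $F_j^{-1}(q)=\min\{p\ge0:F_j(p)\ge q\}$. The *payment curve* $C_j$ is the lower convex envelope of $qF_j^{-1}(q)$ on $[0,1]$. The latter function is lower semicontinuous. Hence $C_j$ is convex, continuous and nondecreasing, $C_j(0)=0$, and each value of $C_j$ is attained by mixing at most two points.

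Any point $(q,qF_j^{-1}(q))$ with $q>0$ is implemented by offering $F_j^{-1}(q)$ with probability $q/F_j(F_j^{-1}(q))$. So for every $q$, some lottery has acceptance probability $q$ and expected payment $C_j(q)$. For uniform costs, $C_j(q)=bq^2$ and the lottery is the single price $bq$.

Every price satisfies $pF_j(p)\ge C_j(F_j(p))$. For a type-$j$ user who is offered $p$, write $x=F_j(p)$, and define the average
$$
E_{j,T}[\varphi(x)]=\frac1{\lambda_jT}\,E\sum_{\text{type-}j\text{ users in }[0,T]}\varphi(x).
$$
This is an expectation under a probability measure on $[0,1]$. A user's price does not depend on that user's own cost, so
$$
B_j(T)\ge\lambda_j\,E_{j,T}[C_j(x)]. \tag{2}
$$

We identify a vector $q=(q_j)$ with the static pricing that uses the above lotteries. It pays type $j$ at rate $\lambda_jC_j(q_j)$, and it refreshes zone $i$ by a Poisson process of rate
$$
r_i=\sum_{j:\,i\in S_j}\lambda_jq_j .
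$$
Its long-run penalty in zone $i$ is $\Phi_{f_i}(r_i)$, where
$$
\Phi_f(r)=f(0)+\int_0^\infty e^{-ra}\,df(a).
$$
The function $\Phi_f$ is convex and nonincreasing, and it is differentiable for $r>0$. For $f(a)=a$, it equals $1/r$.

## 3 Approximation of Dynamic Pricing by Static Pricing

We first construct static prices from a given dynamic pricing. We then compare the two policies within one zone, and finally evaluate the resulting bound.

### 3.1 Construction of the Static Prices

Fix a dynamic pricing, one of its performance vectors, and $\theta>0$. We give each route $\theta$ times its former budget and buy as much as this allows:
$$
q_j=\max\{q\in[0,1]:\lambda_jC_j(q)\le\theta B_j\}. \tag{3}
$$
The next lemma identifies a fraction $u_j$ of cheap users and bounds how much the dynamic pricing buys beyond them.

**Lemma 3.1.** *For every type $j$, there is $u_j\in[0,q_j]$ such that*
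$$
\limsup_T E_{j,T}[(x-u_j)^+]\le\frac{q_j-u_j}{\theta}. \tag{4}
$$

**Proof:** If $q_j=1$, take $u_j=1$. Otherwise, continuity gives $\lambda_jC_j(q_j)=\theta B_j$.

Suppose $B_j>0$, so that $0<q_j<1$. Let $V$ be a subgradient of $C_j$ at $q_j$. Since $C_j(0)=0$, we have $V\ge C_j(q_j)/q_j>0$. Put $u_j=q_j-C_j(q_j)/V\in[0,q_j]$. The curve $C_j$ is nonnegative and lies above its supporting line, so $C_j(x)\ge V(x-u_j)^+$. By (2), the left side of (4) is at most $B_j/(\lambda_jV)=(q_j-u_j)/\theta$.

Suppose $B_j=0$, and take $u_j=q_j$. Then $C_j>0$ on $(u_j,1]$. For small $\varepsilon>0$,
$$
(x-u_j)^+\le\varepsilon+\frac{C_j(x)}{C_j(u_j+\varepsilon)}.
$$
Apply (2) and let $\varepsilon\to0$. ∎

### 3.2 Analysis of a Single Zone

Consider a zone that receives free samples at Poisson rate $\mu\ge0$ and buys a sample whenever its age reaches $s>0$. Its purchase rate and mean penalty are
$$
P(\mu,s)=\frac{e^{-\mu s}}{\int_0^se^{-\mu a}da},\qquad G_f(\mu,s)=\frac{\int_0^sf(a)e^{-\mu a}da}{\int_0^se^{-\mu a}da}. \tag{5}
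$$
These threshold rules bound every refresh process, including one driven by the states of other zones.

**Lemma 3.2.** *Let $v\ge0$, and suppose $G_f(\mu,s)+vP(\mu,s)\ge g$ for all $s>0$. If a zone is refreshed with bounded predictable intensity $\rho(t)$, then*
$$
E\int_0^T\big(f(A(t))+v(\rho(t)-\mu)^+\big)\,dt\ge gT-v .
$$

**Proof:** Let
$$
H(a)=e^{\mu a}\int_0^a(g-f(y))e^{-\mu y}dy .
$$
The hypothesis says exactly that $H\le v$. Also, $H(0)=0$ and $H'=g-f+\mu H$. Let $s^*=\inf\{a\ge0:H'(a)\le0\}\in[0,\infty]$, and put $h(a)=H(\min\{a,s^*\})$. Then $h$ is continuously differentiable and $0\le h\le v$. Moreover,
$$
h'(a)+f(a)-\mu h(a)\ge g\quad\text{for all }a\ge0. \tag{6}
$$
Indeed, equality holds for $a<s^*$. For $a\ge s^*$, the left side is at least $f(s^*)-\mu H(s^*)=g-H'(s^*)\ge g$.

Since $0\le h\le v$, inequality (6) gives
$$
f+v(\rho-\mu)^+\ge f+(\rho-\mu)h\ge g-(h'-\rho h).
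$$
The process $h(A(t))$ grows at rate $h'$ and drops to zero at each refresh. Hence $E\int_0^T(h'-\rho h)\,dt=E[h(A(T))]\le v$, which proves the claim. ∎

Define
$$
\kappa_f(\theta)=\sup_{\mu\ge0,\ s>0}\frac{\Phi_f(\mu+\theta P(\mu,s))}{G_f(\mu,s)}. \tag{7}
$$

**Theorem 3.1.** *For any routes, cost distributions and penalties in the model of Section 2, the static pricing (3) satisfies*
$$
\lambda_jC_j(q_j)\le\theta B_j\ \text{ for every } j,\qquad \Phi_{f_i}(r_i)\le\kappa_{f_i}(\theta)D_i\ \text{ for every } i \text{ with } \kappa_{f_i}(\theta)<\infty .
$$
*No static pricing that spends at most $\theta$ times as much can guarantee a factor below $\kappa_f(\theta)$, even for one zone.*

**Proof:** The payment bound holds by construction. Fix a zone $i$, and write $f=f_i$ and $\kappa=\kappa_f(\theta)$. Its refresh intensity under the dynamic pricing is $\rho(t)=\sum_{j:i\in S_j}\lambda_jF_j(p_j(t))$. Put $\mu=\sum_{j:i\in S_j}\lambda_ju_j$. Then
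$$
(\rho(t)-\mu)^+\le\sum_{j:i\in S_j}\lambda_j\big(F_j(p_j(t))-u_j\big)^+ .
$$
Prices are predictable, so expected averages over Poisson arrivals equal expected averages over time. Lemma 3.1 therefore gives
$$
\limsup_T\frac1TE\int_0^T(\rho(t)-\mu)^+dt\le\frac{r_i-\mu}{\theta}. \tag{8}
$$

Take $r>r_i$, and let $v_0=-\Phi_f'(r)\ge0$. By (7) and convexity, every $s>0$ satisfies
$$
\kappa\,G_f(\mu,s)\ge\Phi_f(\mu+\theta P(\mu,s))\ge\Phi_f(r)+v_0(r-\mu)-\theta v_0P(\mu,s).
$$
Thus Lemma 3.2 applies with $v=\theta v_0/\kappa$ and $g=(\Phi_f(r)+v_0(r-\mu))/\kappa$. Together with (8), it yields
$$
\kappa D_i\ge\Phi_f(r)+v_0(r-r_i)\ge\Phi_f(r).
$$
Letting $r\downarrow r_i$ proves the bound, by monotone convergence.

For tightness, take one zone with users of cost 0 at rate $\mu$, and a second type with cost 1 at rate $\lambda$. Offer 0 to the first type at all times, and offer 1 to the second exactly when $A(t)\ge s$. By the renewal reward theorem, the payment rate $B$ and the mean penalty tend to $P(\mu,s)$ and $G_f(\mu,s)$ as $\lambda\to\infty$. A static pricing with budget $\theta B$ has refresh rate at most $\mu+\theta B$. Its loss is therefore at least the ratio in (7) in the limit. ∎

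Overlapping routes and irregular costs thus never make static pricing worse than it is in one zone with two kinds of users.

### 3.3 Closed-form Tradeoff for Concave Penalties

Write $\kappa_{\rm lin}$ for $\kappa_f$ when $f(a)=a$.

**Lemma 3.3.** *We have $\kappa_{\rm lin}(\theta)=2/\theta$ if and only if $\theta\le3/2$. Moreover, $\kappa_{\rm lin}(8/5)^2<8/5$.*

**Proof:** Put $z=\mu s/2$, $L=\coth z-1/z$ and $c=2/\theta-1$, with $L=0$ at $z=0$. We use the standard bounds $0\le L<1$ and $L\le z/3$. Evaluating (5) gives
$$
G_{\rm lin}(\mu,s)=\frac s2(1-L),\qquad \mu+\theta P(\mu,s)=\frac\theta s\big(1+z(c+L)\big).
$$
Hence
$$
\kappa_{\rm lin}(\theta)=\frac{2/\theta}{\inf_{z\ge0}\Psi_c(z)},\qquad\text{where}\quad \Psi_c(z)=(1-L)\big(1+z(c+L)\big).
$$
Note that $\Psi_c(0)=1$ and that $\Psi_c$ is nondecreasing in $c$. Near zero, $\Psi_c(z)=1+(c-1/3)z+O(z^2)$. So $\kappa_{\rm lin}(\theta)>2/\theta$ when $\theta>3/2$.

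Now let $c\ge1/4$, and suppose $L\ge3/5$. Then $z\ge9/5$, so $y:=2z/(e^{2z}-1)<1/5$. Since $z(1-L)=1-y$,
$$
\Psi_c(z)=1+c(1-y)-yL\ge1 .
$$

Suppose instead that $L\le3/5$. From $z\ge3L$, we get $\Psi_c(z)\ge(1-L)(1+3cL+3L^2)$. For $c=1/3$, this bound equals $1+L^2(2-3L)\ge1$. The first claim follows.

For $\theta=8/5$, we have $c=1/4$, and the bound equals
$$
1+L\big(-\tfrac14+\tfrac94L-3L^2\big).
$$
On $[1/5,3/5]$, the bracket is concave and positive at both endpoints, so the bound is at least 1. On $[0,1/5]$, the bound is at least $1-L/4+1.65L^2>0.99$. Thus $\kappa_{\rm lin}(8/5)^2\le(1.25/0.99)^2<1.6$. ∎

**Theorem 3.2.** *Suppose all penalties are concave and $0<\theta\le3/2$. For every performance vector of every dynamic pricing, the static pricing (3) spends at most $\theta B_j$ on each type $j$ and incurs penalty at most $(2/\theta)D_i$ in each zone $i$.*

**Proof:** By Theorem 3.1, it suffices to show that $\kappa_f(\theta)\le\kappa:=2/\theta$ for concave $f$. Fix $\mu$ and $s$, and put $r=\mu+\theta P(\mu,s)$. Let $Q(a)$ be the tail function of the density proportional to $e^{-\mu a}$ on $[0,s]$, and put $\Delta(a)=\kappa Q(a)-e^{-ra}$. Lemma 3.3 gives $\int_0^\infty\Delta(a)\,da\ge0$.

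On $[0,s)$, the tail $Q$ is proportional to $e^{-\mu a}(1-e^{-\mu(s-a)})$, or to $s-a$ when $\mu=0$. So $\log(\kappa Q(a))+ra$ is concave there. It is positive at $0$ and tends to $-\infty$ at $s$. Consequently, there is $a^*\in(0,s)$ such that $\Delta\ge0$ before $a^*$ and $\Delta\le0$ after it.

The right derivative $f'$ is nonnegative and nonincreasing. Therefore
$$
\kappa G_f(\mu,s)-\Phi_f(r)=(\kappa-1)f(0)+\int_0^\infty f'(a)\Delta(a)\,da\ge f'(a^*)\int_0^\infty\Delta(a)\,da\ge0. \qquad∎
$$

Concave penalties include weighted age. They also include $1-e^{-\nu a}$, the probability that content changing at Poisson rate $\nu$ is out of date. Some restriction on the penalty is necessary: for $f(a)=a^2$, taking $\mu=0$ in (7) gives $\kappa_f(\theta)\ge6/\theta^2$.

## 4 Decentralized Pricing for the Multi-zone AoI System

Construction (3) refers to a dynamic pricing that the provider does not know. This is no obstacle, because the provider can optimize over static prices directly.

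### 4.1 Computation of the Static Prices

We also allow discounting. For $\gamma>0$, the discounted cost weights payments and penalties at time $t$ by $\gamma e^{-\gamma t}$, starting from zero ages. Let $U_\gamma^*$ be its infimum over dynamic pricings, and set $U_0^*=U^*$. For $\gamma\ge0$, the cost of the static pricing $q$ is the convex function
$$
U_\gamma(q)=\sum_j\lambda_jC_j(q_j)+\sum_i\Phi_{f_i}(r_i+\gamma). \tag{9}
$$

**Proposition 4.1.** *For concave penalties and every $\gamma\ge0$,*
$$
\min_qU_\gamma(q)\le\sqrt2\,U_\gamma^* .
$$
*If $f_i(a)=\beta_ia$, the costs have finite support, and all data are rational, then a static pricing of cost at most $(\sqrt2+\varepsilon)U^*_\gamma$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof:** For $\gamma=0$, apply Theorem 3.2 with $\theta=\sqrt2<3/2$.

For $\gamma>0$, add a type with cost zero and arrival rate $\gamma$ whose route contains all zones. Given a dynamic pricing, accept every user of the new type and restart the pricing after each one. The cycles have independent exponential lengths of rate $\gamma$. By the renewal reward theorem, the long-run cost of the restarted pricing equals the discounted cost of the original one. Apply Theorem 3.2 to the enlarged system. Rule (3) accepts all users of the new type, so the resulting static cost is (9).

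Under the additional assumptions, each $C_j$ is piecewise linear and is found by a planar convex hull computation. A minimizer lies in the polytope where $r_i+\gamma\ge\beta_i/(2U_\gamma(\mathbf 1))$ for all $i$. On this polytope, (9) has a Lipschitz constant of polynomial bit size. Its minimum is at least $\sum_i\beta_i/(\gamma+\sum_j\lambda_j)$. The ellipsoid method therefore gives the stated relative accuracy in polynomial time. ∎

For linear penalties and $\gamma=0$, the optimality condition for (9) says that $q_j$ maximizes $V_jq-C_j(q)$, where $V_j=\sum_{i\in S_j}\beta_i/r_i^2$. So each zone quotes its weight times its squared mean age. The price of a route is then chosen to maximize $(V_j-p)F_j(p)$, with the lottery mixing among maximizers.

### 4.2 Age-dependent Pricing from Local Quotes

A zone may replace one factor of its mean age $1/r_i$ by its current age.

**Proposition 4.2.** *Let $f_i(a)=\beta_ia$, and let $q$ be a static pricing with all $r_i>0$. Put*
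$$
V_j(t)=\sum_{i\in S_j}\frac{\beta_iA_i(t-)}{r_i},
$$
*and offer the largest price $p_j(t)\in[0,\min\{b,V_j(t)\}]$ that maximizes $(V_j(t)-p)F_j(p)$. The long-run cost of this pricing is at most $U_0(q)$. If $q$ minimizes $U_0$, the cost is at most $\sqrt2\,U^*$.*

**Proof:** A largest maximizer exists by upper semicontinuity. Write $x_j=F_j(p_j(t))$. The chosen price is at least as good as the lottery for $q_j$, so $(V_j-p_j)x_j\ge V_jq_j-C_j(q_j)$. Also, $\sum_j\lambda_jq_jV_j=\sum_i\beta_iA_i$. Summing over types gives
$$
\sum_j\lambda_jp_jx_j+\sum_i\beta_iA_i\le\sum_j\lambda_jC_j(q_j)+\sum_j\lambda_jx_jV_j. \tag{10}
$$
The nonnegative process $\sum_i\beta_iA_i(t)/r_i$ starts at zero, grows at rate $\sum_i\beta_i/r_i$, and drops by $V_j$ at each type-$j$ purchase. Hence
$$
E\int_0^T\sum_j\lambda_jx_jV_j\,dt\le T\sum_i\beta_i/r_i .
$$
Integrating (10) completes the proof. ∎

For uniform costs, the rule is $p_j(t)=\min\{b,V_j(t)/2\}$. It is linear in age up to the cap, like the prices of [5], and its guarantee holds for the true dynamics.

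### 4.3 Analysis of the Mean Field Cost

In [5], zone $i$ pays for the square of a mixture of its own expected age and the mean field $\phi(t)=\frac1N\sum_kE[A_k(t)]$. For weights $w_i\in[0,1]$, we consider the long-run total over all zones:
$$
U^{\rm mf}=\limsup_{T\to\infty}\Big(\sum_jB_j(T)+\frac1T\int_0^T\sum_i\big(w_iE[A_i(t)]+(1-w_i)\phi(t)\big)^2dt\Big). \tag{11}
$$
This is the cooperative objective. We make no claim about equilibria of the game among zones.

**Proposition 4.3.** *For any routes and cost distributions, the best static pricing is within a factor $8/5$ of the infimum of (11) over dynamic pricings.*

**Proof:** For a vector of mean ages $a$, let
$$
W(a)=\sum_i\Big(w_ia_i+\frac{1-w_i}{N}\sum_ka_k\Big)^2 .
$$
On nonnegative vectors, $W$ is convex, nondecreasing and homogeneous of degree two. Take a dynamic pricing with finite cost (11), and a performance vector for the penalties $f_i(a)=a$. Jensen's inequality gives $U^{\rm mf}\ge\sum_jB_j+W(D)$.

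Apply Theorem 3.1 with $\theta=8/5$. The static pricing satisfies $E[A_i(t)]\le1/r_i\le\kappa_{\rm lin}(8/5)D_i$ for all $i$ and $t$. By Lemma 3.3, its cost is at most $\frac85\sum_jB_j+\frac85W(D)$. ∎

## 5 Hardness Analysis of Dynamic Pricing

We now show that no efficient method improves on $\sqrt2$ in general. Call an instance *uniform* if $f_i(a)=a$ for all zones and, for some integer $m$, every route contains $N/m$ zones and every user has the known cost $N/m$. We write $\hat B=\sum_jB_j/N$ and $\hat D=\sum_iD_i/N$ for the payment and mean age per zone.

### 5.1 A Coverage Gap

A label cover instance is a simple biregular bipartite graph with sides $X,Y$, together with a map $\chi_e:\Sigma_X\to\Sigma_Y$ for each edge $e$. A labeling satisfies $e=(x,y)$ if $\chi_e$ sends the label of $x$ to the label of $y$.

We use the following consequence of the PCP and parallel repetition theorems [18], [19], [15]. *For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which none satisfies more than a fraction $\delta$. The alphabet sizes and degrees depend only on $\delta$.*

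**Lemma 5.1.** *For every $\zeta\in(0,1)$, it is NP-hard to distinguish the following cases for a family of routes that each contain $N/m$ zones, where $N/m$ is bounded by a function of $\zeta$.*

- *(Y) Some $m$ routes partition the zones.*
- *(N) For every $n$, any $n$ routes leave at least a fraction $e^{-n/m}-\zeta$ of the zones uncovered.*

**Proof:** Choose $d\ge2$ such that $(1-1/d)^{d\ell}\ge e^{-\ell}-\zeta/3$ for all $\ell\ge0$. Put $J=\lceil3d\ln(1/\zeta)/\zeta\rceil$ and $\delta=\zeta/(3d^2J^2)$. Take a label cover instance for this $\delta$, and let $m=|X|$.

A zone consists of a vertex $y\in Y$, an ordered tuple of edges $e_k=(x_k,y)$ for $k=1,\dots,d$, and a coloring $c:\Sigma_Y\to\{1,\dots,d\}$. Edges may repeat in the tuple. There is one route for each pair $(x,\alpha)\in X\times\Sigma_X$. It contains a zone if
$$
x_k=x\quad\text{and}\quad c(\chi_{e_k}(\alpha))=k\quad\text{for some }k.
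$$
The construction has polynomial size, and route sizes depend only on $\zeta$. In a uniformly random zone, each $x_k$ is uniform on $X$. The displayed events are disjoint for different $k$, because $x_k=x_{k'}$ implies $e_k=e_{k'}$. Hence each route contains a fraction $1/m$ of the zones.

Suppose labels $(\alpha_x)$ and $(\sigma_y)$ satisfy all edges. A zone then lies on the route $(x,\alpha_x)$ exactly when $x=x_{c(\sigma_y)}$. These $m$ routes form a partition.

Suppose instead that no labeling satisfies more than a fraction $\delta$. Take $n=\ell m$ routes. We may assume $\ell\le\ln(1/\zeta)$, since otherwise the claim is trivial. Let $\Lambda_x$ be the set of labels chosen at $x$, so the mean of $|\Lambda_x|$ is at most $\ell$.

If the sets $\chi_{e_k}(\Lambda_{x_k})$ are pairwise disjoint, a random coloring leaves the zone uncovered with probability at least $(1-1/d)^{\sum_k|\Lambda_{x_k}|}$. By Jensen's inequality, the uncovered fraction is at least
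$$
(1-1/d)^{d\ell}-\Pr[\text{two of these sets intersect}]. \tag{12}
$$
By Markov's inequality, some $\Lambda_{x_k}$ has more than $J$ elements with probability at most $d\ell/J\le\zeta/3$.

Let $\psi$ be the probability that two given positions both have lists of size at most $J$ and that their projected lists intersect. Label each $x$ by a uniform element of $\Lambda_x$. For each $y$, independently choose a uniform incident edge $(x',y)$ and a fresh uniform element of $\Lambda_{x'}$, and label $y$ by its projection. Use arbitrary labels when a list is empty. This labeling satisfies an expected fraction at least $\psi/J^2$ of the edges, so $\psi\le J^2\delta$.

The probability in (12) is thus at most $\zeta/3+d^2J^2\delta=2\zeta/3$, which proves (N). ∎

### 5.2 From Coverage to Age

Fix $\eta\in(0,1)$. Choose $K\ge1$ with $e^{-K\eta}\le\eta^2/2$, and put $\zeta=\eta/(4K)$. Let $\omega$ be a nonincreasing probability density on $[0,\infty)$ with $\omega(0)\le\zeta/K$, and write $\langle\varphi\rangle=\int_0^\infty\omega(t)\varphi(t)\,dt$. This covers both averages over a long horizon and discounting at a small rate.

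Consider any realized schedule of purchases in a uniform instance. Let $n(t,a)$ count the purchases in $(t-a,t]$, and let $\bar A(t)$ be the average age over zones. Put $\bar B=\frac1m\sum_\tau\omega(\tau)$, where the sum runs over purchase times. The weighted payment per zone is at least $\bar B$.

**Lemma 5.2.** *Suppose that, for all $t$ and all $a\le K$, the purchases in $(t-a,t]$ leave at least a fraction $e^{-n(t,a)/m}-\xi(t,a)$ of the zones uncovered, where $\xi\ge0$. Then*
$$
\langle\bar A\rangle\ge\frac1{\bar B+\eta}-\frac{3\eta}4-\int_0^K\langle\xi(\cdot,a)\rangle\,da .
$$

**Proof:** For $t\ge K$, a zone that is not covered in $(t-a,t]$ has age at least $a$. Thus
$$
\bar A(t)\ge\int_0^K\big(e^{-n(t,a)/m}-\xi(t,a)\big)\,da .
$$
The right side never exceeds $K$, and the times $t<K$ have weight at most $\zeta$. Averaging over all $t$ therefore introduces an error of at most $K\zeta=\eta/4$.

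Since $\omega$ is nonincreasing, $\langle n(\cdot,a)\rangle=\sum_\tau\int_\tau^{\tau+a}\omega\le am\bar B$. Jensen's inequality gives $\langle e^{-n(\cdot,a)/m}\rangle\ge e^{-a\bar B}$. Finally,
$$
\int_0^Ke^{-a\bar B}da\ge\int_0^Ke^{-a(\bar B+\eta)}da\ge\frac{1-e^{-K\eta}}{\bar B+\eta}\ge\frac1{\bar B+\eta}-\frac\eta2. \qquad∎
$$

### 5.3 The Approximation Threshold

**Theorem 5.1.** *Fix $\varepsilon>0$. The following statements hold even for uniform instances.*

1. *It is NP-hard to approximate $U^*$ within a factor $\sqrt2-\varepsilon$.*
2. *Fix $\theta,\kappa\ge1$ with $\theta\kappa<2$. Given a budget $B$ and a target $a$, it is NP-hard to distinguish two cases: some pricing spends at most $B$ and keeps every zone's mean age at most $a$; or every pricing that spends at most $\theta B$ leaves some zone with mean age above $\kappa a$.*
3. *For any common weight $w_i=w$, it is NP-hard to approximate the infimum of (11) within a factor $2^{2/3}-\varepsilon$.*
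4. *There is a discount rate $\gamma>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized pricing that computes each offer in time polynomial in the instance and history sizes has cost at most $(\sqrt2-\varepsilon)U_\gamma^*$ on all instances.*

**Proof:** Take $\eta$ small, with $K$ and $\zeta$ as above. Use the routes of Lemma 5.1, each with arrival rate $\lambda=\lceil1/\eta\rceil$ and cost $N/m$.

In case (Y), make offers only on the $m$ routes of the partition. Offer $N/m$ on such a route exactly when the common age of its zones is at least $s$. Its refresh gaps are then i.i.d., each equal to $s$ plus an exponential time of rate $\lambda$. The renewal theorem gives
$$
\hat B\le\frac1s,\qquad \lim_{t\to\infty}E[A_i(t)]=\frac{(s+1/\lambda)^2+1/\lambda^2}{2(s+1/\lambda)}\le\frac s2+\eta\quad\text{for all }i. \tag{13}
$$

In case (N), Lemma 5.2 applies to every schedule with $\xi=\zeta$. Take $\omega$ uniform on $[0,T]$, take expectations, and use Jensen's inequality. Every performance vector then satisfies
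$$
\hat D\ge\frac1{\hat B+\eta}-\eta. \tag{14}
$$

For part 1, taking $s=\sqrt2$ in (13) gives $U^*/N\le\sqrt2+\eta$. Inequality (14) gives $U^*/N\ge2-2\eta$. The ratio tends to $\sqrt2$ as $\eta\to0$.

For part 2, take $s=1$, $B=N$ and $a=1/2+\eta$. For small $\eta$, we have $1/(\theta+\eta)-\eta>\kappa a$.

For part 3, Jensen's inequality gives $U^{\rm mf}/N\ge\hat B+\hat D^2$. As $\eta\to0$, the minimum of this expression under (14) tends to $\min_{y>0}(y+y^{-2})=3\cdot2^{-2/3}$. The upper bound from (13), with $s=2^{1/3}$, tends to $3\cdot2^{-4/3}$. The ratio is $2^{2/3}$.

For part 4, let $\omega(t)=\gamma e^{-\gamma t}$ with rational $\gamma\le\zeta/K$. In case (N), Lemma 5.2 shows that every realized schedule costs at least $2-2\eta$ per zone.

In case (Y), the threshold pricing has discounted payment at most $\gamma/(e^{\gamma s}-1)\le1/s$ per zone. Its function $E[A_i(t)]$ depends only on $s$ and $\lambda$. By (13), a small constant $\gamma$ therefore ensures $U_\gamma^*/N\le\sqrt2+2\eta$.

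Suppose a pricing with the stated guarantee exists. Simulate it up to a constant time $T_1$ with $\int_{T_1}^\infty t\,\omega(t)\,dt\le\eta$, and buy nothing afterwards. In case (Y), the expected cost per zone is at most
$$
(\sqrt2-\varepsilon)(\sqrt2+2\eta)+\eta\le2-4\eta
$$
for small $\eta$. By Markov's inequality, the realized cost is below $2-3\eta$ with probability at least $\eta/2$. In case (N), it is always at least $2-2\eta$. The simulation has polynomially many arrivals in expectation, and the margin $\eta$ allows finite precision. Stopping overlong runs and repeating gives an RP algorithm for label cover. ∎

Proposition 4.1 and Theorem 5.1 fix the approximation threshold for linear age at $\sqrt2$. Theorem 3.2 also matches part 2 for every $\theta\in[1,3/2]$. The hardness relies on overlapping routes, which are arbitrary sets of zones here. It does not apply when each user samples a single zone.

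## 6 Extension to a Clairvoyant Provider

A *clairvoyant pricing* may base a user's price on all past and future arrivals and on the costs of all other users. Only that user's own cost is hidden. When each type has a deterministic cost, this is the unrestricted offline problem.

**Proposition 6.1.** *Let $f_i(a)=\beta_ia$ and $\theta=1.482$. For every performance vector of every clairvoyant pricing, the static pricing (3) spends at most $\theta B_j$ on each type and incurs penalty at most $\theta D_i$ in each zone.*

**Proof:** Inequality (2), and hence Lemma 3.1, still holds. Generate each type-$j$ cost by applying $F_j^{-1}$ to an independent uniform quantile. Call the user *cheap* if this quantile is at most $u_j$. Given everything else, the user accepts and is not cheap with probability $(x-u_j)^+$.

Fix a zone $i$, and rescale its penalty so that $\beta_i=1$. Cheap users visit it by a Poisson process of rate $\mu=\sum_{j:i\in S_j}\lambda_ju_j\le r_i$. By Lemma 3.1, the other users refresh it at a long-run expected rate of at most $(r_i-\mu)/\theta$. We grant the zone a refresh at every cheap arrival, which can only lower its age.

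Take $r>r_i$, and put $v=1/r^2$ and $\sigma=\sqrt{2v}$. The cheap arrivals cut $[0,T]$ into intervals. On an interval of length $\tau$ with $k$ other refreshes, the integral of the age is at least $\tau^2/(2(k+1))$. Moreover,
$$
vk+\frac{\tau^2}{2(k+1)}\ge\int_0^\tau\min\{a,\sigma\}\,da. \tag{15}
$$
For $\tau\le\sigma$, this follows from $v\ge\tau^2/2$. For $\tau\ge\sigma$, the arithmetic–geometric mean inequality bounds the left side below by $\sigma\tau-v$, which equals the right side.

Sum (15) over the intervals, take expectations, and divide by $T$. For $t\ge\sigma$, the time since the last cheap arrival, capped at $\sigma$, has mean $\int_0^\sigma e^{-\mu a}da$. Hence
$$
D_i+\frac{v(r-\mu)}\theta\ge\int_0^\sigma e^{-\mu a}da .
$$
With $z=\mu\sigma\in[0,\sqrt2]$, and values at $z=0$ understood as limits, this reads
$$
rD_i\ge\sqrt2\,\frac{1-e^{-z}}z-\frac{1-z/\sqrt2}{\theta}.
$$
The right side is at least $1/\theta$ provided that $\theta\ge(\sqrt2-z/2)\,z/(1-e^{-z})$.

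The bound $\coth y\le1/y+y/3$ gives $z/(1-e^{-z})\le1+z/2+z^2/12$. It therefore suffices to bound
$$
R(z)=(\sqrt2-z/2)(1+z/2+z^2/12).
$$
We have $R(0.6)<1.48191$ and $|R'(0.6)|<0.0036$, and $R''\le-0.26$ on $[0,\infty)$. Thus
$$
R(z)\le1.48191+0.0036^2/0.52<1.482 .
$$
So $1/r\le\theta D_i$, and letting $r\downarrow r_i$ finishes the proof. ∎

The next result limits every online pricing, whatever its running time.

**Proposition 6.2.** *For every $\varepsilon>0$, there is a uniform instance on which $U^*$ is at least $\sqrt2-\varepsilon$ times the cost of some clairvoyant pricing.*

**Proof:** Take $\eta,K,\zeta$ as in Section 5.2. Choose $m$ large enough that $(1-1/m)^n\ge e^{-n/m}-\zeta/2$ for all $n$. The zones are the vectors $y\in\{1,\dots,m\}^I$, where $I$ is a large integer. For $l\le I$ and $k\le m$, the route $(l,k)$ is $\{y:y_l=k\}$. Every route has arrival rate $\lambda=\zeta/(4mK^2)$.

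Consider a dynamic pricing. Call a purchase a *repeat* if a route with the same index $l$ was bought during the preceding $K$ time units. In a window of length at most $K$, the other purchases have distinct indices, so they cover independent sets of zones. Each repeat covers at most a further fraction $1/m$. If $n'(t,a)$ counts the repeats in $(t-a,t]$, Lemma 5.2 thus applies with $\xi=\zeta/2+n'/m$.

Repeats occur with intensity at most $m\lambda$ times the number of purchases in the preceding $K$ time units. Their expected number in $[0,T]$ is therefore at most $m\lambda K$ times the expected number of purchases. For $\omega$ uniform on $[0,T]$ and $a\le K$, this gives
$$
E\langle n'(\cdot,a)\rangle/m\le m\lambda K^2E[\bar B]=\zeta E[\bar B]/4 .
$$
If $E[\bar B]\ge2$, the cost per zone is at least 2. Otherwise $E\langle\xi(\cdot,a)\rangle\le\zeta$, and Lemma 5.2 gives an expected cost per zone of at least $2-2\eta$. Hence $U^*/N\ge2-2\eta$ for every $I$.

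For the clairvoyant provider, let $s=\sqrt2$. Divide time into blocks of $M$ rounds of length $s$, and divide each round into $m$ equal slots. Call an index $l$ *usable* in a block if, in every round and for every $k$, a user of route $(l,k)$ arrives in slot $k$. This has a positive probability that does not depend on $I$, independently over indices and blocks.

In each block with a usable index, choose one such index and buy one of these users per slot. The payment rate per zone is at most $1/s$. Within such a block, each zone has $M-1$ refresh gaps of length at most $s(1+1/m)$. The gap to the next such block is at most $2s+ZMs$, where $Z$ counts the intervening blocks without a usable index. The variable $Z$ is geometric, and $E[Z^2]\to0$ as $I\to\infty$.

The mean age is therefore at most
$$
\frac s2\Big(1+\frac1m\Big)^2+\frac{E[(2s+ZMs)^2]}{2Ms}.
$$
Choose $m$ and $M$ large, and then $I$ large. The clairvoyant cost per zone is then at most $\sqrt2+\eta$. Letting $\eta\to0$ proves the claim. ∎

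## 7 Conclusion

For Poisson arrivals, fixed observable routes and concave age penalties, static prices match any dynamic pricing within $\sqrt2$, simultaneously in each route's payments and each zone's penalty. For linear age with overlapping routes, $\sqrt2$ is the exact threshold of polynomial-time approximation unless $\mathrm P=\mathrm{NP}$. Age-dependent prices can help on particular instances, and a decentralized age-dependent rule keeps the same guarantee.

Two constants remain undetermined. For the mean field cost, our bounds are $2^{2/3}$ and $1.6$. Against a clairvoyant provider, they are $\sqrt2$ and $1.482$.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] I. Kadota, A. Sinha, and E. Modiano, "Scheduling algorithms for optimizing age of information in wireless networks with throughput constraints," *IEEE/ACM Trans. Netw.*, 2019.

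[3] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," *IEEE/ACM Trans. Netw.*, 2020.

[4] V. Tripathi and E. Modiano, "Optimizing age of information with correlated sources," in *Proc. ACM MobiHoc*, 2022.

[5] X. Wang and L. Duan, "Dynamic pricing and mean field analysis for controlling age of information," arXiv:2004.10050, 2020.

[6] H. Li and L. Duan, "Online pricing incentive to sample fresh information," arXiv:2209.08711, 2022.

[7] W. Ye, Y. Luo, B. Liu, and J. Huang, "Recruiting heterogeneous crowdsource vehicles for updating a high-definition map," arXiv:2603.27109, 2026.

[8] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," arXiv:2104.10905, 2021.

[9] O. Besbes, A. N. Elmachtoub, and Y. Sun, "Static pricing: Universal guarantees for reusable resources," *Oper. Res.*, 2022.

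[10] A. N. Elmachtoub and J. Shi, "Tight guarantees for static policies in vehicle sharing networks," arXiv:2610.13089, 2026.

[11] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," in *Proc. ACM EC*, 2021.

[12] K. Kessel, A. Saberi, A. Shameli, and D. Wajc, "The stationary prophet inequality problem," arXiv:2107.10516, 2021.

[13] N. Patel and D. Wajc, "Combinatorial stationary prophet inequalities," arXiv:2312.08245, 2023.

[14] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, 1981.

[15] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[16] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, 2004.

[17] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating set-cover," *Theory of Computing*, 2015.

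[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.
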